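# Unavoidable Error Accumulation in Perfect Sequential Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

A perfect unlearning mechanism carries only its published model from one deletion to the next. Shang, Zou, Zhu and Maleki (2026) certify such a mechanism in the regime $p\asymp n$ with two or three Newton–CG steps per deletion. We determine how far its cost can be reduced, counting gradients and Hessian–vector products, over all randomized mechanisms. For Gaussian ridge regression, pathwise certification takes $\Theta(\log n)$ queries per deletion. So does pointwise certification if each release receives fresh noise. Newton–CG is therefore optimal up to a constant in both settings. When the published noise may be reused, the pointwise complexity for $T$ deletions, noise level $\sigma$ and certification slack $\delta$ is
$$\Theta\Big(\log\tfrac1\sigma+\min\big\{\log T,\ \log\tfrac1\delta,\ \sqrt{\log n}\big\}\Big).$$
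The square root arises because a certified update with $q$ queries can renew only an $n^{-\Theta(1/q)}$ fraction of the noise it inherits. The errors of successive deletions accumulate while that noise persists.

## 1 Introduction

Certified unlearning asks that a model released after a deletion be indistinguishable from a noisy retrained model. Neel, Roth and Sharifi-Malvajerdi (2021) call a sequential mechanism *perfect* if it keeps no unpublished model. Every update must then start from a point that contains publication noise.

Shang et al. (2026) analyze this feedback when the dimension $p$ is proportional to the sample size $n$. Two Newton–CG steps certify each release separately (*pointwise*), and three certify the whole sequence (*pathwise*). Their sharpness results fix the update rule, the tolerance and the noise level, so they leave open what another algorithm could do. Moreover, a Newton step is not a fixed unit of work. In ridge regression one exact step retrains the model, and the cost lies in the $O(\log n)$ conjugate gradient (CG) iterations. We therefore ask: **how many gradients and Hessian–vector products per deletion does any perfect mechanism need?**

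- **Newton–CG is optimal in its framework.** We prove that $\Omega(\log n)$ queries are necessary for pathwise certification. They are also necessary for pointwise certification if the mechanism computes a center and then adds the publication noise. Both bounds hold for every $\sigma\le1$ and already for two deletions.
- **Error accumulation cannot be avoided.** For unrestricted pointwise mechanisms we prove the lower bound in the abstract. For a linear horizon and $\delta=1/n$ it is $\Omega(\sqrt{\log n})$, even at noise levels where hidden state reduces the cost to $O(\log\log n)$.
- **The bounds are attained.** Mechanisms that reuse the published noise match the lower bound in all of $\sigma,T,\delta,n$. One of them also covers logistic regression. For fixed $\delta$, it achieves vanishing risk degradation with $O(\log\log n)$ gradients per deletion.

The closest work, besides Shang et al., is that of Neel et al. Their perfect algorithm needs a number of iterations logarithmic in the dimension, but they prove only upper bounds. The algorithm-independent unlearning lower bounds we know concern utility (Regehr et al., 2026), memory (Cherapanamjeri et al., 2025), or a single request (Van Waerebeke et al., 2025). Past noise is reused in noisy gradient descent (Chourasia and Shah, 2023; Chien et al., 2024; Benarroch et al., 2026) and in random-walk mechanisms (Kuang and Xia, 2026), which are certified against different reference laws. Logarithmic query lower bounds are known for one-shot Gaussian sampling (Chewi et al., 2024; see also Zhou and Suzuki, 2026) and linear systems (Dereziński et al., 2026; Shamir, 2026). We borrow the reduction to Krylov methods from this literature, and Theorem 3.1 is a warm-start relative of those bounds. Theorem 3.2 is of a different kind: each deletion is easy, and the difficulty appears only along the sequence.

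## 2 Framework and Preliminaries

### 2.1 Query-limited perfect unlearning

The observations $z_i=(x_i,y_i)$ of a dataset $D$ are deleted in the order $z_1,\dots,z_T$. Put
$$F_k(\beta)=\sum_{i>k}\ell(y_i,x_i^\top\beta)+\lambda r(\beta),\qquad b_k=\arg\min F_k .$$
The reference releases are independent draws from $N(b_k,\sigma^2I_p)$. Two laws are $(\epsilon,\delta)$-indistinguishable if each gives every event at most $e^\epsilon$ times its probability under the other, plus $\delta$.

**Definition 2.1.** A *$q$-query perfect mechanism* starts from $Y_0=b_0$. At deletion $k$ it receives $k$, $Y_{k-1}$, $z_k$ and new randomness. It makes at most $q$ adaptive queries, each returning $\nabla F_k(u)$ or $\nabla^2F_k(u)v$ for vectors of its choice, and releases $Y_k\in\mathbb R^p$. Any measurable computation is allowed. It has *fresh noise* if $Y_k=C_k+\sigma Z_k$, where $Z_k\sim N(0,I_p)$ is drawn after the center $C_k$ has been computed.

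**Definition 2.2.** The mechanism is *pointwise certified* if each $Y_k$, $1\le k\le T$, is $(\epsilon,\delta)$-indistinguishable from its reference release. It is *pathwise certified* if this holds for the joint laws. The comparison must hold for each fixed $D$ in a class of probability $1-o(1)$.

With fresh noise, these are the perfect certification notions of Shang et al. for Gaussian publication. Without that restriction, the certificate and the retained state are unchanged, but the mechanism may produce $Y_k$ in any way.

### 2.2 Unlearning with reused noise

Suppose $\mu I\preceq\nabla^2F_k\preceq LI$. Let $\Phi_k$ denote $s$ steps of gradient descent on $F_k$ with step size $1/L$. The *transport* map
$$\mathcal T_k(Y)=Y+\Phi_k(Y)-\Phi_{k-1}(Y)$$
moves $Y$ by approximately $b_k-b_{k-1}$ and leaves its noise in place. It costs $2s$ queries, because $\nabla F_{k-1}$ can be computed from $\nabla F_k$ and $z_k$.

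The errors of transport accumulate, and we use two ways to remove them. Both mechanisms begin their first update by adding $\sigma Z_0$ to $Y_0$. All $Z_k$ are independent standard Gaussian vectors.

**Rotation mechanism.** Let $F_k$ be quadratic with Hessian $H_k$. Put $\vartheta=e^{-\sqrt{\log n}}$ and define real matrices $A_k,B_k$ by
$$A_k+\mathrm iB_k=\sum_{j<\lceil\sqrt{\log n}\rceil}\frac{(\mathrm i\vartheta H_k/L)^j}{j!}.$$
Compute $u=\mathcal T_k(Y_{k-1})$ and release
$$Y_k=u+(A_k-I)H_k^{-1}\nabla F_k(u)+\sigma B_kZ_k .$$
No system is solved, since $(A_k-I)H_k^{-1}$ is a polynomial in $H_k$. The update rotates the old noise slightly toward new noise, as in Hamiltonian Monte Carlo (Duane et al., 1987).

**Restart mechanism.** At each deletion, toss a coin with heads probability $\pi=\delta/(4\lceil\log n\rceil)$.

1. If it shows tails and $\|\nabla F_{k-1}(Y_{k-1})\|\ge\mu\sigma\sqrt p/2$, release $\mathcal T_k(Y_{k-1})$.
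2. Otherwise put $u=\Phi_k(Y_{k-1})$. Release $u+\sigma Z_k$ if $\|\nabla F_k(u)\|\le\mu\sigma\delta/4$, and release $u$ if not.

This spreads one accurate solve over several deletions and starts it at a random time.

## 3 Main theoretical contributions

Table 1 summarizes the results.

| Hidden state | Certification | Release rule | Queries per deletion | Example |
|---|---|---|---|---|
| Allowed | Pointwise | Fresh noise | $O(\log\frac1\sigma)$ | $O(\log\log n)$ |
| Forbidden | Pointwise | Any | $\Theta(\log\frac1\sigma+\min\{\log T,\log\frac1\delta,\sqrt{\log n}\})$ | $\Theta(\sqrt{\log n})$ |
| Forbidden | Pointwise | Fresh noise | $\Theta(\log n)$ | $\Theta(\log n)$ |
| Forbidden | Pathwise | Any | $\Theta(\log n)$ | $\Theta(\log n)$ |

*Table 1: Query complexity in the Gaussian ridge model. The example takes $\sigma=1/\log n$, $\delta=1/n$ and $T\asymp n$.*

### 3.1 Assumptions

Fix $\lambda>0$, $\epsilon\in(0,1]$, $c'<1$ and $d\ge1$. Throughout, $p/n\to\gamma\in(0,1)$, $n$ is sufficiently large, and
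$$2\le T\le c'n,\qquad n^{-d}\le\delta\le\tfrac13,\qquad n^{-d}\le\sigma\le1/\log n .$$
Constants do not depend on $n,T,\delta,\sigma$. We use two settings.

- **Smooth models.** These satisfy Assumptions A.1–A.4 of Shang et al. (Gaussian design, light-tailed responses, convex loss, separable strongly convex penalty). In addition, $\partial_t^2\ell$, $|\partial_t^3\ell|$ and $\|\nabla^2r\|_{\rm op}$ are bounded by constants. Ridge-penalized least squares and logistic regression are examples.
- **The Gaussian ridge model.** This is the smooth model with independent $x_i\sim N(0,I_p/p)$ and $y_i\sim N(0,1)$, loss $\frac12(y-t)^2$ and penalty $\frac12\|\beta\|^2$.

### 3.2 Lower bounds

**Theorem 3.1 (Pathwise certification and fresh noise).** In the Gaussian ridge model, a $q$-query perfect mechanism must have $q\ge c\log n$ if it is pathwise certified, or if it has fresh noise and is pointwise certified.

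The proof covers every $\sigma\in(0,1]$ and every fixed $\delta<1/2$. By truncation, it also covers budgets that are respected only with probability $1-o(1)$. The condition number of this model is bounded, so Newton–CG uses $O(\log n)$ queries with high probability (Shang et al., Proposition E.1). No choice of solver, tolerance or noise level improves that order.

**Theorem 3.2 (Pointwise certification).** In the Gaussian ridge model, every pointwise certified $q$-query perfect mechanism satisfies
$$q\ge c\Big(\log\tfrac1\sigma+\min\big\{\log T,\log\tfrac1\delta,\sqrt{\log n}\big\}\Big).$$

The proof has three parts.

First, an update acts on old and new noise through polynomials in the Hessian. Certification forces a sum of their squares to be constant on the spectrum, up to an error $n^{-\Omega(1)}$. This identity extends far beyond the spectrum, which is possible only if the old noise is left almost unchanged (Lemma B.1).

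Second, over $m$ deletions the exact fit drifts by at least $C^{-q}\sqrt m$ in a direction that no single update can find (Lemma B.2). The releases barely move in that direction.

Third, the mechanism might try to store information in the digits of its release. Certification rules this out at a cost of $\delta$ in probability per deletion, which limits the argument to $m\lesssim1/\delta$.

### 3.3 Sharpness of the lower bounds

**Theorem 3.3.** Perfect mechanisms exist with the following numbers of queries per deletion.

1. In a smooth model with squared loss and ridge penalty, $O(\log\frac1\sigma+\min\{\log T,\sqrt{\log n}\})$ queries give pointwise certification.
2. In every smooth model, $O(\log\frac1\sigma+\log\frac1\delta)$ queries give pointwise certification, even with $\epsilon=0$.
3. In every smooth model, $O(\log n)$ queries give pathwise certification with fresh noise.

If a hidden model may be kept, $O(\log\frac1\sigma)$ queries give pointwise certification in every smooth model. In all cases, $\max_k\|Y_k-b_k\|\le2\sigma\sqrt p$ with probability $1-o(1)$.

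Parts 1 and 2 together match Theorem 3.2. The population risk has gradient $O(p^{-1/2})$ on balls of radius $O(\sqrt p)$ (Shang et al., Lemma D.1). Hence the population-risk degradation is $O(\sigma)=o(1)$ along the whole path, in both the Gaussian ridge model and logistic regression.

## 4 Concluding Remark

The query cost of Newton–CG can be improved by more than a constant in the Gaussian ridge model exactly when three concessions are made together: certification is pointwise, old noise is reused, and $\sigma=n^{-o(1)}$. Even then, a linear horizon and polynomially small $\delta$ force $\Omega(\sqrt{\log n})$ queries.

Our bounds concern the largest number of queries at one deletion and the isotropic Gaussian reference. They do not cover amortized cost or access to individual retained records. We do not know whether $O(\sqrt{\log n})$ queries can suffice for a nonquadratic loss when $\delta=1/n$.

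## References

- Benarroch, H., Atif, J., Cappé, O. (2026). Counterfactual certification for sequential unlearning with long-run performance guarantees. arXiv:2610.17993.
- Cherapanamjeri, Y., Garg, S., Rajaraman, N., Sekhari, A., Shetty, A. (2025). The space complexity of learning-unlearning algorithms. *COLT*.
- Chewi, S., de Dios Pont, J., Li, J., Lu, C., Narayanan, S. (2024). Query lower bounds for log-concave sampling. *J. ACM* 71(4).
- Chien, E., Wang, H., Chen, Z., Li, P. (2024). Langevin unlearning. *NeurIPS*.
- Chourasia, R., Shah, N. (2023). Forget unlearning: Towards true data-deletion in machine learning. *ICML*.
- Dereziński, M., Epperly, E., Meyer, R. (2026). The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
- Duane, S., Kennedy, A., Pendleton, B., Roweth, D. (1987). Hybrid Monte Carlo. *Phys. Lett. B* 195.
- Götze, F., Tikhomirov, A. (2004). Rate of convergence in probability to the Marchenko–Pastur law. *Bernoulli* 10(3).
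- Kuang, Q., Xia, Y. (2026). Minimax Gaussian mechanisms for continual machine unlearning. arXiv:2610.11628.
- Neel, S., Roth, A., Sharifi-Malvajerdi, S. (2021). Descent-to-delete. *ALT*.
- Regehr, M., Kamath, G., Lowy, A. (2026). Near-optimal machine unlearning utility for smooth strongly convex losses. arXiv:2606.01527.
- Shamir, O. (2026). A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874.
- Shang, C., Zou, H., Zhu, B., Maleki, A. (2026). Error accumulation in second-order sequential machine unlearning. arXiv:2611.03445.
- Van Waerebeke, M., Lorenzi, M., Neglia, G., Scaman, K. (2025). When to forget? Complexity trade-offs in machine unlearning. *ICML*.
- Zhou, H., Suzuki, T. (2026). On complexity of Gaussian sampling. arXiv:2610.20492.

# Supplementary Materials

## A Shared tools for the lower bounds

**Notation.** Appendices A and B use the Gaussian ridge model. Fix integers $1\le q\le c_0\log n$ and $1\le m\le\min\{T-1,e^{\sqrt{\log n}}\}$. We study the deletions in $J=\{2,\dots,m+1\}$. Write
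$$H=\nabla^2F_{m+1},\qquad b=b_{m+1},\qquad h=Hb=\sum_{i>m+1}y_ix_i,\qquad\bar q=2q+3,$$
and let $\nu$ be the empirical spectral distribution of $H$. Optimality of $b_k$ gives
$$Hb_k=h+\sum_{k<j\le m+1}(y_j-x_j^\top b_k)x_j,\qquad1\le k\le m+1.\tag{1}$$

For a polynomial $f$, let $\|f\|$ be the Euclidean norm of its coefficients. The symbol $\Gamma$ stands for $C^q$, where $C$ depends only on $\lambda,\gamma$ and may change between occurrences. We choose the small constant $c_0$ last, so that each of the finitely many $\Gamma$'s is at most $n^{1/100}$.

**Lemma A.1 (Polynomials on the spectrum).** There are a constant $L\ge2$ and an event $\Omega$, determined by $\nu$ and of probability $1-o(1)$, on which $\lambda I\preceq H\preceq LI$ and
$$\|f\|^2\le\Gamma\int f^2\omega\,d\nu\qquad\text{for }\deg f\le\bar q\text{ and }\omega(t)\in\{1,\,t-\lambda\}.$$

*Proof.* The bound on $H$ is the usual Gaussian operator norm bound. The Kolmogorov distance between $\nu$ and the shifted and rescaled Marchenko–Pastur law of ratio $p/(n-m-1)$ is $O(n^{-1/2})$ in probability (Götze and Tikhomirov, 2004). The density of that law is bounded below on a fixed compact interval to the right of $\lambda$.

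Split this interval into $2\bar q+1$ equal pieces and keep every other piece. With probability $1-o(1)$, each of the $\bar q+1$ kept pieces has $\nu$-mass at least $c/\bar q$. The $i$th piece then contains a point $t_i$ with $f(t_i)^2\le C\bar q\int f^2\omega\,d\nu$, and $|t_i-t_j|\ge c|i-j|/\bar q$. The absolute coefficients of the $i$th Lagrange basis polynomial sum to at most
$$\frac{(1+L)^{\bar q}(\bar q/c)^{\bar q}}{i!\,(\bar q-i)!}\le\Gamma,$$
because $i!(\bar q-i)!\ge(\bar q/2e)^{\bar q}$. Interpolating $f$ at these points proves the claim. ∎

For the same $f$ and $\omega$, we obtain on $\Omega$
$$\max_{i\le\bar q}\Big|\int t^if\omega\,d\nu\Big|\le\Gamma n^{-2/5}\quad\Longrightarrow\quad\|f\|\le n^{-1/3}.\tag{2}$$
Indeed, the hypothesis gives $\|f\|^2\le\Gamma\int f^2\omega\,d\nu\le\Gamma n^{-2/5}\|f\|$.

We say that an event holds *with overwhelming probability* if it fails within $\Omega$ with probability $O(n^{-3})$. An *ideal input* to update $k$ is $Y=b_{k-1}+\sigma Z$, with $Z\sim N(0,I_p)$ independent of $D$.

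The next lemma adapts the reduction of Chewi et al. (2024); compare Shamir (2026, Lemma 4).

**Lemma A.2 (Form of an update).** Let $Y'$ be the output of a $q$-query update $k\in J$ on an ideal input $Y$. Consider events that are invariant under a common rotation of $x_1,\dots,x_n,Y,Y'$. When computing their probabilities, we may assume
$$Y'=P(H)Y+W(H)h+\sum_{j\in J}S_j(H)x_j+\sigma\sum_{i=0}^qQ_i(H)g_i.\tag{3}$$
Here $g_0,\dots,g_q$ are standard Gaussian vectors, independent of each other and of $(D,Z)$. The polynomials have degree at most $q$, and their coefficients may depend on all the randomness.

*Proof.* Give the mechanism $h$ and all $z_j$, $j\in J$. Each query can then be answered with one product by $H$. Rotate the covariates and $Z$ by an independent Haar matrix $O$, which preserves their joint law. Condition on the unrotated $(D,Z)$ and on the mechanism's randomness. The mechanism sees $OY$, $Oh$ and the $Ox_j$. It multiplies vectors $v_0,\dots,v_{q-1}$ by $OHO^\top$ and outputs $v_q$. It suffices to put $O^\top v_q$ in the form (3).

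We reveal $O$ on growing subspaces, starting with $\mathcal K_0=\operatorname{span}\{Y,h,x_j:j\in J\}$. Given everything revealed before step $i$, the vector $v_i$ is known, and $O$ is a uniform isometry from $\mathcal K_i^\perp$ onto $(O\mathcal K_i)^\perp$.

Choose a unit vector $a\perp O\mathcal K_i$ with $v_i\in O\mathcal K_i+\mathbb Ra$. Then $O^\top a$ is uniform on the unit sphere of $\mathcal K_i^\perp$. Multiply it by an independent $\chi$ variable with $\dim\mathcal K_i^\perp$ degrees of freedom, and add an independent standard Gaussian vector of $\mathcal K_i$. The result $g_i$ is conditionally $N(0,I_p)$, and $O^\top v_i\in\mathcal K_i+\mathbb Rg_i$. Reveal $g_i$, and reveal $O$ on
$$\mathcal K_{i+1}=\mathcal K_i+\mathbb Rg_i+\mathbb R\,HO^\top v_i .$$
This determines the answer to the query. We have conditioned only on the preimage of one known vector and then on the image of another, so $O$ remains uniform on the complement. By induction, $\mathcal K_i$ lies in the span of $H^ju$ with $j\le i$, where $u$ ranges over $\mathcal K_0$ and $g_0,\dots,g_{i-1}$. ∎

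List the vectors $h$, $\sqrt p\,x_j$ $(j\in J)$, $Z$, $g_0,\dots,g_q$ as $(\xi_l)$. Given $H$, they are independent centered Gaussians with covariances $\omega_l(H)$. Here $\omega_l(t)=t-\lambda$ for $h$, and $\omega_l=1$ for the others.

**Lemma A.3 (Approximate orthogonality).** With overwhelming probability, the following hold simultaneously for all polynomials $f_l$ of degree at most $q+1$, all $l$, and all $i\le\bar q$. Writing $v=\sum_lf_l(H)\xi_l$ and $\|f\|^2=\sum_l\|f_l\|^2$,
$$\Big|\frac{\langle v,H^iv\rangle}p-\int t^i\sum_lf_l^2\omega_l\,d\nu\Big|\le n^{-2/5}\|f\|^2,\tag{4}$$
$$\Big|\frac{\langle v,H^i\xi_l\rangle}p-\int t^if_l\omega_l\,d\nu\Big|\le n^{-2/5}\|f\|,\tag{5}$$
$$\|f\|^2\le\Gamma\|v\|^2/p.\tag{6}$$

*Proof.* Given $H$, the form $\langle\xi_l,H^j\xi_{l'}\rangle/p$ has mean $\mathbf 1_{l=l'}\int t^j\omega_l\,d\nu$. For $j\le4q+5$, the Hanson–Wright inequality bounds its deviation by $\Gamma p^{-1/2}\log n$, except with probability $2e^{-c\log^2n}$. There are $n^{o(1)}$ such forms. Expanding $v$ and applying Cauchy–Schwarz gives (4) and (5), since $\Gamma n^{o(1)}p^{-1/2}\le n^{-2/5}$. Finally, (4) with $i=0$ and Lemma A.1 give $\|v\|^2/p\ge(\Gamma^{-1}-n^{-2/5})\|f\|^2$, which implies (6). ∎

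## B Proofs of the lower bounds

### B.1 A certified update keeps its noise

Put $G_k(y)=H(y-b_k)/\sigma$. Call $y$ *typical at time $k$* if $G=G_k(y)$ satisfies, for all $i\le\bar q$,
$$\Big|\frac{\langle G,H^iG\rangle}p-\int t^{i+2}d\nu\Big|\le n^{-2/5},\qquad\Big|\frac{\langle G,H^ih\rangle}p\Big|\le n^{-2/5}.\tag{7}$$
By Lemma A.3 with $v=HZ$, a reference release is typical with overwhelming probability.

For the output (3), identity (1) gives
$$G_k(Y')=HP(H)Z+\sum_iHQ_i(H)g_i+U(H)h+\sum_jV_j(H)\sqrt p\,x_j,\tag{8}$$
where $\deg V_j\le q+1$ and $\sigma U(t)=P(t)+tW(t)-1$. In particular,
$$P(0)-1=\sigma U(0).\tag{9}$$

**Lemma B.1 (Rigidity).** On $\Omega$ and the event of Lemma A.3, if $Y'$ is typical at time $k$, then
$$|P(0)-1|\le\sigma n^{-1/3},\qquad\|P-1\|^2+\sum_i\|Q_i\|^2\le\Gamma n^{-1/(20q)}.$$

*Proof.* Apply Lemma A.3 to (8). Typicality gives $\|G_k(Y')\|^2/p\le L^2+1$, so $\|f\|\le\Gamma$ by (6). The second test in (7), together with (5) and (2), gives $\|U\|\le n^{-1/3}$. By (9), this is the first claim.

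Next consider the polynomial
$$\Psi(t)=t^2P(t)^2+t^2\sum_iQ_i(t)^2+(t-\lambda)U(t)^2+\sum_jV_j(t)^2-t^2,$$
of degree at most $\bar q$. The first test in (7), together with (4) and (2), gives $\|\Psi\|\le n^{-1/3}$.

Put $\Lambda=n^{1/(20q)}$, which is at least $2L$ if $c_0$ is small. Since $\bar q\le5q$, on $[\Lambda/2,\Lambda]$ we have
$$|\Psi|\le\sqrt{\bar q+1}\;n^{1/4}\,n^{-1/3}\le1 .$$
Every term of $\Psi$ except $-t^2$ is nonnegative on this interval, so $P^2\le2$ there.

Interpolate $u\mapsto P(\Lambda u)$ at $q+1$ equally spaced points of $[1/2,1]$, with the coefficient estimate from Lemma A.1. This bounds the coefficient of $t^j$ in $P$ by $\Gamma\Lambda^{-j}$. With the first claim, we get $\|P-1\|\le\Gamma/\Lambda$. Therefore
$$\lambda^2\sum_i\int Q_i^2\,d\nu\le\int\big(\Psi+t^2(1-P^2)\big)\,d\nu\le\Gamma/\Lambda .$$
Lemma A.1 completes the proof. ∎

### B.2 A direction that the releases cannot follow

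Define
$$\mathcal V=\operatorname{span}\big(\{b\}\cup\{H^ih,\ H^ix_j:0\le i\le q,\ j\in J\}\big).$$
Let $w$ be the normalized projection of $b_1-b$ onto $\mathcal V^\perp$, with $w=0$ if that projection vanishes. The vector $w$ depends only on $D$ and rotates with the covariates.

**Lemma B.2 (Drift of the exact fit).** With probability at least $0.9-o(1)$ over $D$,
$$\langle w,b_1-b\rangle\ge\sqrt m/\Gamma,\qquad\max_{1\le k\le m+1}\|b_k-b\|\le n^{1/10}.\tag{10}$$

*Proof.* Let $X_J$ have rows $x_j^\top$, $j\in J$. With probability $1-o(1)$, we have $\|X_J\|_{\rm op}\le2$ and $\|b\|\le\|h\|/\lambda=O(\sqrt p)$. Given the observations after $m+1$, the entries of $a=y_J-X_Jb$ are independent $N(0,1+\|b\|^2/p)$. Thus $m/1000\le\|a\|^2\le m\log n$ with probability at least $0.9-o(1)$. Strong convexity gives $\|b_k-b\|\le\|\nabla F_k(b)\|/\lambda\le2\|a\|/\lambda$, proving the second bound.

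Put $a'=y_J-X_Jb_1$. By (1), $b_1-b=H^{-1}X_J^\top a'$. Hence $a=(I+X_JH^{-1}X_J^\top)a'$, and $\|a'\|\ge c\sqrt m$. For every $v\in\mathcal V$, we can write
$$H(b_1-b-v)=f_0(H)h+\sum_{j\in J}f_j(H)\sqrt p\,x_j$$
with degrees at most $q+1$ and $f_j(0)=a_j'/\sqrt p$. By (6), $\|a'\|\le\Gamma\|b_1-b-v\|$. Minimizing over $v$ proves the first bound. ∎

**Lemma B.3 (Motion of a release).** Run update $k\in J$ on an ideal input $Y$. With overwhelming probability, if (10) holds and $Y'$ is typical at time $k$, then
$$|\langle w,Y'-Y\rangle|\le\sigma\theta,\qquad\text{where }\theta=\Gamma n^{-1/(40q)}\log n .$$

*Proof.* The event is rotation invariant, so we may use (3). By (1), $H^ib_{k-1}\in\mathcal V$ for $1\le i\le q$. Modulo $\mathcal V$, therefore,
$$Y'-Y\equiv(P(0)-1)(b_{k-1}-b)+\sigma(P(H)-I)Z+\sigma\sum_iQ_i(H)g_i .$$
The first term has norm at most $\sigma n^{-1/3+1/10}$. The vectors $Z$ and $g_i$ are independent of $(w,H)$. Hence all $|\langle w,H^jZ\rangle|$ and $|\langle w,H^jg_i\rangle|$ with $j\le q$ are at most $L^q\log n$, with overwhelming probability. Lemma B.1 bounds their coefficients and gives the result. ∎

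### B.3 Proof of Theorem 3.2

Put $M=\min\{\log T,\log\frac1\delta,\sqrt{\log n}\}$. The claimed bound is $O(\log n)$ and tends to infinity, so we may assume $1\le q\le c_0\log n$. Choose
$$m+1=\min\big\{T,\ \lfloor2/(3\delta)\rfloor,\ \lfloor e^{\sqrt{\log n}}\rfloor\big\}\ge2 .$$
Then $\log m\ge M-O(1)$. For $1\le k\le m+1$, let $\mathcal B_k$ be the event that at least one of the following occurs:

1. $Y_k$ is not typical at time $k$;
2. $k\le m$, $Y_{k+1}$ is typical at time $k+1$, and $|\langle w,Y_{k+1}-Y_k\rangle|>\sigma\theta$;
3. $k\in\{1,m+1\}$ and $|\langle w,Y_k-b_k\rangle|>3\sigma$.

Let $\pi_k(D)$ be the probability of $\mathcal B_k$, given $D$, when $Y_k$ is drawn from $N(b_k,\sigma^2I)$ and the mechanism computes $Y_{k+1}$ from it. Averaged over datasets in $\Omega$ that satisfy (10), the first two cases contribute $O(n^{-3})$ for each $k$, by Lemmas A.3 and B.3. The third contributes less than $0.003$ at each endpoint. By Markov's inequality and Lemma B.2, some dataset in the certified class satisfies both (10) and $\sum_k\pi_k(D)\le0.01$. Fix this dataset.

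In the actual process, $Y_{k+1}$ is obtained from $Y_k$ by the same Markov kernel, because no other state is carried. Pointwise certification at time $k$ and post-processing therefore give
$$\mathbb P(\mathcal B_k\mid D)\le e^\epsilon\pi_k(D)+\delta .$$
These probabilities sum to at most $0.03+2/3<1$, so some run avoids every $\mathcal B_k$. Along that run,
$$\sqrt m/\Gamma\le\langle w,b_1-b_{m+1}\rangle\le6\sigma+m\sigma\theta .$$
We have proved that
$$\sqrt m\le\sigma\,C^q\big(1+m\,n^{-1/(40q)}\log n\big).\tag{11}$$

If $q\le\sqrt{\log n}/80$, then $n^{-1/(40q)}\le e^{-2\sqrt{\log n}}$, and the bracket in (11) is at most $2$. Hence $q\log C\ge\log\frac1\sigma+\frac12M-O(1)$. This suffices because $\sigma\to0$.

If $q>\sqrt{\log n}/80$, then $M\le80q$. Moreover, (11) gives $\log\frac1\sigma\le q\log C+2\sqrt{\log n}=O(q)$. ∎

### B.4 Proof of Theorem 3.1

Suppose $q\le c_0\log n$, and take $m=1$. We construct an event $\mathcal E$ for $(D,Y_1,Y_2)$ with two properties:

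- it has probability $1-o(1)$ for the reference releases;
- it has probability $o(1)$ when $Y_1$ is an ideal input and the mechanism computes $Y_2$.

By Markov's inequality, both properties hold conditionally for some certified dataset. For the actual process, certification and the first property give $\mathbb P(\mathcal E^c\mid D)\le\delta+o(1)$. Certification of $Y_1$, post-processing and the second property give $\mathbb P(\mathcal E\mid D)\le\delta+o(1)$. This contradicts $\delta\le1/3$.

**Pathwise certification.** Let $\mathcal E$ say that $Y_2$ is typical at time $2$ and
$$|\langle G_2(Y_2),H^i(Y_1-b_1)\rangle|\le\sigma p\,n^{-2/5}\qquad(i\le\bar q).$$
Lemma A.3 gives the first property. For the second, apply Lemma A.3 to (8). On $\mathcal E$ we have $\|f\|\le\Gamma$, so (5) with $\xi_l=Z$ and (2) give $\|P\|\le n^{-1/3}$. This is incompatible with $|P(0)-1|\le\sigma n^{-1/3}$ from Lemma B.1.

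**Fresh noise.** Let $\mathcal E=\{\|Y_2-b_2\|^2\le\sigma^2(p+p^{2/3})\}$. This event involves only $Y_2$, so pointwise certification is enough. Chi-square concentration gives the first property.

For the second, apply Lemma A.2 to the center $C_2$. By (9) and $\sigma\le1$, the polynomials in (8) satisfy
$$\|f\|^2\ge P(0)^2+(P(0)-1)^2\ge\tfrac12 .$$
By (6), $\|C_2-b_2\|^2\ge\sigma^2p/\Gamma\ge\sigma^2p^{0.9}$ with overwhelming probability. After independent Gaussian noise is added, $\mathcal E$ has probability $o(1)$. ∎

## C Proofs of the upper bounds

### C.1 Accuracy of descent and transport

Consider a smooth model, and let $K$ denote polylogarithmic factors that may change between occurrences. Let $X_k$ be the retained design and $\Delta_k=b_{k-1}-b_k$. Lemmas B.2 and B.3 of Shang et al. imply that, on a data class of probability $1-o(1)$ and for all $k\le T$,
$$\|X_0\|_{\rm op}=O(1),\qquad\|\Delta_k\|\le K,\qquad\|\Delta_k\|_\infty+\|X_k\Delta_k\|_\infty\le K/\sqrt n .$$
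On this class, $\mu I\preceq\nabla^2F_k\preceq LI$ for constants $L\ge2\mu>0$. Each gradient step is thus a contraction with factor $\rho=1-\mu/L$. Bounded third derivatives of the loss and the Lipschitz, diagonal Hessian of the penalty give
$$\|\nabla^2F_k(u)-\nabla^2F_k(u')\|_F\le K\|u-u'\|,\qquad\|\nabla^2F_k(u+\Delta_k)-\nabla^2F_k(u)\|_{\rm op}\le K/\sqrt n.\tag{12}$$
The *error* of a vector $Y$ at time $k$ means $(Y-b_k)/\sigma$.

**Lemma C.1.** Let $n^{-O(1)}\le\zeta\le1/4$. For some $s=O(\log\frac1{\sigma\zeta})$, the following hold for all $k$ on a data class of probability $1-o(1)$.

1. If $Y$ has error $e$ at time $k-1$, then $\Phi_k(Y)$ has error of norm at most $\zeta(\|e\|+1)$ at time $k$. The error of $\mathcal T_k(Y)$ is $e+v_k(e)$, where $\|v_k(e)\|\le\zeta(\|e\|+1)$.
2. For $Z\sim N(0,I_p)$, we have $\mathbb E\big(\|v_k(Z)\|^2+\|\nabla v_k(Z)\|_F^2\big)\le\zeta^2$. The law of $Z+v_k(Z)$ is within $\zeta$ of $N(0,I_p)$ in total variation.

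*Proof.* Choose $s$ so that $Ks\rho^s/\sigma\le\zeta$ for a sufficiently large $K$. Since $\log K=O(\log\frac1\sigma)$, this $s$ has the stated order. We have
$$\sigma v_k(e)=(\Phi_k(Y)-b_k)-(\Phi_{k-1}(Y)-b_{k-1}).$$
Contraction gives part 1, and also $\|\nabla v_k\|_{\rm op}\le2\rho^s\le\frac12$.

For part 2, let $\alpha_t$ and $\beta_t$ be the gradient iterates on $F_{k-1}$ and $F_k$, both started at $b_{k-1}+\sigma Z$. Let $b_k+u_t$ be the iterates on $F_k$ started at $b_k+\sigma Z$. Then
$$\|u_t\|\le\rho^t\sigma\|Z\|,\qquad\|\beta_t-b_k-u_t\|\le K\rho^t .$$
The matrix $\mathbb E_Z[u_tu_t^\top]$ is independent of $x_k$ and has trace at most $p\sigma^2\rho^{2t}$. A Gaussian quadratic-form tail bound and a union bound give $\mathbb E_Z(x_k^\top u_t)^2\le K\sigma^2\rho^{2t}$ for all $k\le T$ and $t\le s$, with probability $1-o(1)$ over the data.

Put $\eta_t=\alpha_t-b_{k-1}-u_t$, so that $\eta_0=0$. Contraction gives
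$$\|\eta_{t+1}\|\le\rho\|\eta_t\|+L^{-1}\|\nabla F_{k-1}(b_{k-1}+u_t)-\nabla F_k(b_k+u_t)\| .$$
Write each gradient as an integral of its Hessian from the corresponding minimizer. By (12), the last norm is at most $K(n^{-1/2}\|u_t\|+|x_k^\top u_t|)$. Hence $\|\eta_t\|_{L^2}\le K\sigma t\rho^t$. It follows that $\|v_k(Z)\|_{L^2}\le Ks\rho^s/\sigma$ and $\|\alpha_t-\beta_t\|_{L^2}\le K$.

The Jacobian $\nabla v_k$ is a difference of two products of $s$ matrices, each of norm at most $\rho$. By (12), corresponding factors differ by at most $K(1+\|\alpha_t-\beta_t\|)$ in Frobenius norm. Telescoping bounds the $L^2$ norm of $\|\nabla v_k(Z)\|_F$ by $Ks\rho^s$. This proves the moment bound.

The map $e\mapsto e+v_k(e)$ is a $C^1$ diffeomorphism. By change of variables and Gaussian integration by parts, the Kullback–Leibler divergence of $Z+v_k(Z)$ from $Z$ is
$$\mathbb E\Big[\tfrac12\|v_k\|^2+\operatorname{tr}\nabla v_k-\log\det(I+\nabla v_k)\Big]\le\zeta^2 .$$
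Here we used $\operatorname{tr}A-\log\det(I+A)\le\|A\|_F^2$ for $\|A\|_{\rm op}\le\frac12$. Pinsker's inequality finishes the proof. ∎

**Lemma C.2.** If $\|a\|+\|\Sigma\|_F=O(\log^{-2}n)$, then $N(a,I+\Sigma)$ and $N(0,I)$ are $(\epsilon,n^{-d})$-indistinguishable.

*Proof.* Diagonalize $\Sigma$. Under either law, the log likelihood ratio is a polynomial of degree at most two in a standard Gaussian vector, with $L^2$ norm $O(\|a\|+\|\Sigma\|_F)$. By the exponential tail bound for such polynomials, its absolute value exceeds $\epsilon$ with probability at most $Ce^{-c\epsilon\log^2n}$. ∎

### C.2 Proof of Theorem 3.3

**Part 1.** The objective is quadratic, so $v_k(e)=E_ke+d_k$ is affine. Lemma C.1 gives $\|E_k\|_F,\|d_k\|\le\zeta$. The errors of the rotation mechanism satisfy
$$e_k=M_ke_{k-1}+A_kd_k+B_kZ_k,\qquad M_k=A_k(I+E_k),\qquad e_0=Z_0 .$$
Given $D$, we therefore have $e_k\sim N(a_k,I+\Sigma_k)$, where $a_0=0$, $\Sigma_0=0$, and
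$$a_k=M_ka_{k-1}+A_kd_k,$$
$$\Sigma_k=M_k\Sigma_{k-1}M_k^\top+A_k(E_k+E_k^\top+E_kE_k^\top)A_k+(A_k^2+B_k^2-I).$$

Taylor's theorem gives $\|A_k+\mathrm iB_k-e^{\mathrm i\vartheta H_k/L}\|_{\rm op}\le\vartheta^{\sqrt{\log n}}=1/n$. With $\kappa=(\vartheta\mu/L)^2/8=n^{-o(1)}$, this implies
$$\|A_k^2+B_k^2-I\|_F\le3\sqrt p/n,\qquad\|A_k\|_{\rm op}\le\cos(\vartheta\mu/L)+1/n\le1-2\kappa .$$
Choose $\zeta=\kappa/\log^2n$. Then $\|M_k\|_{\rm op}\le1-\kappa$, and summing the recursions gives
$$\|a_k\|+\|\Sigma_k\|_F\le\frac{4\zeta+3\sqrt p/n}{\kappa}=O(\log^{-2}n).$$
Lemma C.2 gives certification. The number of queries is $2s+O(\sqrt{\log n})=O(\log\frac1\sigma+\sqrt{\log n})$.

If $\log T<\sqrt{\log n}$, use transport alone, so that $A_k=I$ and $B_k=0$. With $\zeta=1/(T\log^2n)$, the same recursions give the bound $4T\zeta(1+\zeta)^{2T}=O(\log^{-2}n)$. This takes $O(\log\frac T\sigma)$ queries. In both cases, Gaussian concentration and a union bound give $\max_k\|e_k\|\le2\sqrt p$.

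**Part 2.** Run the restart mechanism with
$$m=\lceil(d+2)\pi^{-1}\log n\rceil,\qquad\zeta=\delta/(m\log n).$$
It uses $O(s)=O(\log\frac1\sigma+\log\frac1\delta)$ queries.

Consider an auxiliary process in which the gradient test in step 1 is replaced by a flag. The flag is raised whenever noise is added, including at time $0$. It is lowered whenever step 2 releases $u$ without noise.

Let $\mathcal F$ be the event that all $\|Z_k\|/\sqrt p$ lie in $[0.9,1.1]$ and no $m$ consecutive coins are tails. Then $\mathbb P(\mathcal F^c)\le2n^{-d-1}$. On $\mathcal F$, Lemma C.1 gives three facts about the auxiliary process.

- Noise is added only to a center with error of norm at most $\delta/4$. Fewer than $m$ transports follow, and $m\zeta=o(1)$. So $\sqrt p/2\le\|e_k\|\le2\sqrt p$ while the flag is raised, and the gradient test in step 1 would pass.
- While the flag is lowered, $\|e_k\|\le3\zeta\sqrt p$, and that test would fail.
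- After $j$ consecutive descents without added noise, the error has norm at most $2\sqrt p\,\zeta^j+2\zeta$. For $j=\lceil\log n\rceil$ this is at most $3\zeta\le\mu\delta/(4L)$. So the test in step 2 passes within $\lceil\log n\rceil$ descents.

The first two facts show that the auxiliary and actual processes agree on $\mathcal F$. They also give the accuracy claim.

Fix $k$. In the auxiliary process, let $\mathcal E_k$ be the event that noise was added at some time $j\in(k-m,k]$ and the coins $j+1,\dots,k$ were all tails. Such a $j$ is unique. By the third fact, $\mathcal E_k$ can fail on $\mathcal F$ only if one of the last $\lceil\log n\rceil$ coins is heads. Thus $\mathbb P(\mathcal E_k^c)\le\delta/4+2n^{-d-1}$.

Condition on $\mathcal E_k$, on $j$, and on the history before $Z_j$ is drawn. This leaves $Z_j$ standard Gaussian, so $e_j$ is within $\delta/4$ of $N(0,I)$ in total variation. Each subsequent transport adds at most $\zeta$, by Lemma C.1 and the triangle inequality. The total variation distance between the actual $Y_k$ and its reference is therefore at most
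$$\delta/2+m\zeta+4n^{-d-1}\le\delta .$$

**Part 3.** Release $Y_k=\Phi_k(Y_{k-1})+\sigma Z_k$, as in Neel et al., with $\zeta=n^{-d-2}$. Given the past, this release is within $\zeta(\|e_{k-1}\|+1)$ of its reference in total variation. Couple the two sequences step by step and take expectations along the reference sequence. The distance between the joint laws is at most $T\zeta(\sqrt p+1)\le\delta$.

**Hidden state.** Keep $u_0=b_0$ and $u_k=\Phi_k(u_{k-1})$, and release $u_k+\sigma Z_k$. With $\zeta=\log^{-2}n$, the error of $u_k$ has norm at most $2\zeta$ by induction. Lemma C.2 gives certification.

In these last two mechanisms, the accuracy claim follows from Lemma C.1 on the event $\max_k\|Z_k\|\le1.1\sqrt p$. ∎
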